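# SEPARATION VERSUS DIAMETER IN ZERO-MEAN SPECTRAL CONTRASTIVE LEARNING: THE MOST COMPACT MINIMIZERS ARE SPARSE CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When classes outnumber feature dimensions, every centered and whitened arrangement of the classes minimizes the supervised zero-mean spectral contrastive loss. Among these minimizers, keeping classes apart competes with keeping the diameter small. We determine this trade-off exactly as the dimension $d$ grows. If all but an $o(1/d)$ fraction of pairs have squared distance at least $2(1-\theta)d$, the least possible squared diameter is
$$2d+2\big(k\sqrt\theta+\sqrt{1-k\theta}\big)^2+o(1),\qquad k=\lfloor1/\theta\rfloor .$$
The second-order term exceeds the classical moment bound unless $1/\theta$ is an integer. After a rotation, every extremal representation is asymptotically a $k$-hot code with at most one further active coordinate. We also show that any centered whitened representation with inner products at least $-t$ is, up to rotation, within mean squared distance $O(t^2\sqrt d)$ of a sparse nonnegative code. This rate is optimal, so the structure persists exactly up to the scale $t\asymp d^{1/4}$.

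## 1 INTRODUCTION

The spectral contrastive loss (SpeCL) [8] turns representation learning into low-rank approximation of a positive-pair graph. Zhou et al. [19] added a shift $\tau$ to its negative term, which amounts to penalizing the feature mean. With $d+1$ balanced classes in $\mathbb R^d$, their supervised loss is minimized by a regular simplex. With more classes, it is minimized by every arrangement having zero mean and identity covariance.

These minimizers differ in quality. The downstream bound stated in [19, Appendix A.2] grows with the squared diameter $\Delta$ of the arrangement, while classification needs distinct classes to be far apart. The diameter is smallest when many classes are piled on each vertex of a simplex, which destroys separation. Zhou et al. point out this tension but do not quantify it. We ask: *what is the exact cost in diameter of a given amount of separation, and which minimizers pay the least?*

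The answer is a curve with a cusp at the reciprocal of each integer. It has this shape because a small diameter forces a coordinate system in which the features are nonnegative and sparse, although the problem is invariant under rotations.

Our contributions are as follows:

- We determine the asymptotic trade-off between separation and diameter, and identify the extremal representations. Class probabilities and feature norms may be unequal.
- We prove that a lower bound on inner products forces a sparse nonnegative code, and find the optimal order of the error.
- We deduce that zero-mean SpeCL learns such a code on every positive-pair graph whose nontrivial spectrum is flat at a level $\lambda\gg d^{-1/4}$. The exponent $1/4$ cannot be improved.

## 2 PRELIMINARY

Let $\mathcal X$ be a finite set with a probability distribution $p$ of full support. Unless stated otherwise, integrals and probabilities are over independent samples from $p$. Kernels $A=(A_{xy})$ act on $L^2(p)$. We write $A^j$ for operator powers and $\|A\|$ for the Hilbert–Schmidt norm. The Gram kernel of $f:\mathcal X\to\mathbb R^d$ is $G_{xy}=f(x)^\top f(y)$. The symbol $\lesssim$ hides an absolute constant, and $v_+,v_-$ are coordinatewise positive and negative parts.

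**Zero-Mean Spectral Contrastive Loss.** Up to an additive constant, the loss of [19] is
$$\mathcal L(f;\tau)=\mathbb E_{p_{\rm pos}}\|f(x)-f(x^+)\|^2+\underbrace{\|\mathbb Eff^\top-I\|_F^2}_{\mathcal R_1(f)}+2\tau\|\mathbb Ef\|^2 .\tag{2.1}$$
Call $f$ *whitened* if $\mathbb Ef=0$ and $\mathbb Eff^\top=I$. In the supervised setting with $r>d$ classes and $\tau>0$, all three terms can vanish together. The minimizers are therefore exactly the whitened maps that are constant on classes, and we may take $\mathcal X$ to be the set of classes.

**Diameter and Separation.** A whitened $f$ has mean squared pairwise distance $2d$. Define its *excess* $t(f)$ and, for $0<\theta<1$, its *crowding* by
$$\Delta=\max_{x,y}\|f(x)-f(y)\|^2=2d+2t(f),\qquad \operatorname{cr}_\theta(f)=d\cdot\mathbb P\big(\|f(x)-f(y)\|^2<2(1-\theta)d\big).$$
The factor $d$ is the natural normalization. Classes piled evenly on a simplex have crowding about $1$, and every whitened map with equal norms has crowding at most $\theta^{-2}$ by Chebyshev's inequality. If $r$ balanced classes have pairwise squared distances at least $2(1-\theta)d$, the crowding is $d/r$.

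**Limitations of Known Bounds.** Jung's theorem gives $t(f)\ge1$; see [3] for the spherical case. When all norms are equal, the polynomial method for spherical designs [4] can also use separation. Averaging $(G_{xy}+t(f))(\theta d-G_{xy})$ shows that vanishing crowding implies
$$t(f)\ge1/\theta-o(1).\tag{2.2}$$
We know of no stronger bound in this regime. The argument uses only the distribution of a single inner product and does not locate a coordinate system.

## 3 COMPACT MINIMIZERS OF THE ZERO-MEAN LOSS

We first state the trade-off and then the structure behind it. Appendix A discusses earlier work, and Appendix B contains the proofs.

### 3.1 The Exact Trade-Off

For $0<\theta<1$ and $k=\lfloor1/\theta\rfloor$, put
$$\zeta_\theta=(\underbrace{\sqrt\theta,\dots,\sqrt\theta}_{k},\sqrt{1-k\theta},0,0,\dots),\qquad T(\theta)=\|\zeta_\theta\|_1^2 .$$

**Theorem 3.1.** *Fix $\theta\in(0,1)$.*

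1. *If $f_d$ are whitened representations in dimensions $d\to\infty$ with $\operatorname{cr}_\theta(f_d)\to0$, then $\liminf t(f_d)\ge T(\theta)$.*
2. *If moreover $t(f_d)\to T(\theta)$, there are orthogonal matrices $Q_d$ such that the distance from $Q_df_d(x)/\sqrt d$ to the set of coordinate permutations of $\zeta_\theta$ tends to zero in probability.*
3. *For every large $d$, some whitened representation of balanced classes has $\operatorname{cr}_\theta=O_\theta(1/d)$ and excess at most $T(\theta)+O_\theta(1/d)$. If $\theta\ge1/2$ or $1/\theta$ is an integer, then for infinitely many $d$ one can also require all distinct classes to have squared distance at least $2(1-\theta)d$.*

**Remark.** We have $T(\theta)>1/\theta$ unless $1/\theta$ is an integer. For $\theta\ge1/2$ the formula reads $T(\theta)=1+2\sqrt{\theta(1-\theta)}$. Thus separating piled classes by a small relative squared distance $\varepsilon$ costs about $2\sqrt\varepsilon$ in excess, whereas (2.2) gives only about $\varepsilon$.

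### 3.2 Sparse Nonnegative Structure

For equal norms, $t(f)$ is the least shift that makes every $G_{xy}+t$ nonnegative. The next result allows this shift to grow with $d$.

**Theorem 3.2.** *Let $f:\mathcal X\to\mathbb R^d$ be whitened, with $f(x)^\top f(y)\ge-t$ for all $x,y$. There are an orthogonal $Q$ and a map $z:\mathcal X\to[0,\infty)^d$ such that*
$$\|\mathbb Ez\|^2\le t,\qquad \mathbb E\|Qf-z\|^2\lesssim t^2\sqrt d,\qquad \mathbb E\|(Qf)_-\|^2\lesssim t^4 .\tag{3.1}$$

The errors should be compared with $\mathbb E\|f\|^2=d$; the last one is independent of $d$. The first inequality expresses sparsity. It gives $\mathbb E\|z\|_1\le\sqrt{td}$, which is the $\ell_1$ norm of a $t$-hot vector of length $\sqrt d$.

**Proposition 3.3.** *There is an absolute constant $t_0$ with the following property. Let $d=q^2+q$ for a prime power $q$, and let $t_0\le t\le d^{1/4}$. Some whitened $f$ with inner products at least $-t$ satisfies*
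$$\mathbb E\|Qf-z\|^2\ge t^2\sqrt d/1800$$
*for every orthogonal $Q$ and every $z\ge0$ with $\|\mathbb Ez\|^2\le t$.*

### 3.3 The Implication for Positive-Pair Graphs

Let $K=p_{\rm pos}/(p\otimes p)$. Call $K$ *flat at level $\lambda>0$* if its eigenvalues on mean-zero functions are $\lambda$, with multiplicity $d$, and otherwise $0$. For such graphs, the uniformly reduced and renormalized kernel $(K-(1-\lambda))/\lambda$ is an orthogonal projection. The symmetric label noise model in [19, Proposition 3.5] is an example.

**Corollary 3.4.** *Let $K$ be flat at level $\lambda$, let $\tau>1-\lambda$, and let $\hat f:\mathcal X\to\mathbb R^d$ minimize $\mathcal L(\cdot\,;\tau)$. Then $\hat f/\sqrt\lambda$ satisfies the conclusion of Theorem 3.2 with $t=1/\lambda$.*

**Remark.** The relative error vanishes when $\lambda\gg d^{-1/4}$. Every $f$ in Proposition 3.3 arises from the flat graph $K=1+G/t$, so this threshold is sharp.

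## 4 EXAMPLES

**Values of the Trade-Off.** Table 1 compares Theorem 3.1 with the moment bound.

Table 1: Asymptotic bounds on the excess.

| $\theta$ | 0.9 | 0.8 | 1/2 | 0.4 | 1/3 | 0.3 |
|---|---|---|---|---|---|---|
| Moment bound $1/\theta$ | 1.11 | 1.25 | 2 | 2.50 | 3 | 3.33 |
| Exact value $T(\theta)$ | 1.60 | 1.80 | 2 | 2.93 | 3 | 3.84 |

**Classes and Domains.** Consider the block model of [19, Section 3.2] with $s$ classes and $s$ domains, and let $\mathcal X$ be its $s^2$ cells. The class and domain eigenvectors give a whitened map with $d=2s-2$ and
$$G_{xy}=s\mathbf 1[\text{same class}]+s\mathbf 1[\text{same domain}]-2 .$$
Its excess is $2$, and distinct cells have squared distance at least $d+2$. This representation is therefore asymptotically extremal at $\theta=1/2$.

## 5 CONCLUSION

We determined how compact a well-separated minimizer of zero-mean SpeCL can be in high dimension, and showed that the most compact ones are sparse codes. The results concern unconstrained features. If separation is demanded of every distinct pair among $r\gg d$ balanced classes, our lower bound still holds, but we have matched it only for $\theta\ge1/2$ and for integer $1/\theta$. We also do not claim that the last bound in (3.1) is optimal.

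# Appendix

## A MORE CLARIFICATION

### A.1 Comparison to Earlier Work

The diameter of whitened point sets is studied in [3, 6] without a separation constraint. Nonnegative contrastive learning [16] imposes nonnegativity on the features, and nonnegative ICA [13] assumes that nonnegative sources exist. Here nonnegativity is a conclusion.

The closest structural results concern unweighted graphs. Neumaier [12] showed that large primitive strongly regular graphs with a fixed least eigenvalue come from Steiner systems or Latin squares. Jin et al. [7] found a fourth-root eigenvalue threshold for closeness to a disjoint union of cliques. Our kernels have arbitrary real weights, and the components overlap.

When $f$ consists of sines and cosines of integer frequencies, bounding $t(f)$ is Chowla's cosine problem. Polynomial lower bounds appear in [2, 7], with exponents $1/4$ in [14] and $1/3$ in [11]. Those results use the group structure, and we claim no progress on that problem.

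### A.2 Origin of the Tools

A symmetric nonnegative idempotent matrix is a direct sum of rank-one blocks and a zero block [5]. Approximate idempotents are studied in another norm in [9]. Lemma B.2 splits the *pairs* of points into nearly rank-one blocks. It is motivated by the extraction of common information from conditional independence [10], and its greedy step resembles pivot clustering [1].

## B PROOF OF THEOREMS, LEMMAS AND PROPOSITIONS

For a symmetric entrywise nonnegative kernel $A$, write
$$D=A^2,\qquad \kappa=\iint(D_{xy}+A_{xy})\,|D_{xy}-A_{xy}| .$$
Both theorems use the following lemma, proved in Section B.4.

**Lemma B.1.** *Let $|\mathcal X|\ge d$, and let $f:\mathcal X\to\mathbb R^d$ have Gram kernel $G$. For $A$ as above, put $\delta=\kappa+\|A-G\|^2+\mathcal R_1(f)$. There are an orthogonal $Q$ and $z:\mathcal X\to[0,\infty)^d$ with*
$$\|\mathbb Ez\|^2\le\iint A,\qquad\mathbb E\|Qf-z\|^2\lesssim\delta+\sqrt{d\delta},\qquad\mathbb E\|(Qf)_-\|^2\lesssim\delta .$$

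### B.1 Proof of Theorem 3.1

**Reduction to a nonnegative code.** For parts 1 and 2 we may assume that $t=t(f_d)$ converges to a finite limit. Drop the index $d$ and put $\nu_x=\|f(x)\|^2-d$. Averaging $\|f(x)-f(y)\|^2\le\Delta$ over $y$ gives $\nu_x\le2t$. Since $\mathbb E\nu=0$, we get $\mathbb E|\nu|\le4t$. Hence $\mathcal Y=\{x:|\nu_x|\le d^{1/5}\}$ has probability $1-o(1)$.

Let $f'=f\mathbf 1_{\mathcal Y}$, with Gram kernel $G'$. Its second moment lies between $0$ and $I$, so
$$\|G'^2-G'\|^2\le\mathcal R_1(f')\le\mathbb E\|f-f'\|^2\le(d+2t)\,p(\mathcal Y^c)=o(d).$$
Define
$$A_{xy}=\tfrac12\big(\Delta-\|f(x)-f(y)\|^2\big)\mathbf 1[x,y\in\mathcal Y].$$
Then $A\ge0$ and $\iint A\le t$. The kernel $N=A-G'$ equals $t-(\nu_x+\nu_y)/2$ on $\mathcal Y^2$ and vanishes elsewhere, so $\|N\|=O(d^{1/5})$. As $G'$ has operator norm at most $1$,
$$\|D-A\|\le\|G'^2-G'\|+3\|N\|+\|N\|^2=o(\sqrt d).$$
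Also $\|A\|=O(\sqrt d)$, so Cauchy–Schwarz gives $\kappa=o(d)$. Apply Lemma B.1 to $f'$ and put $u=z/\sqrt d$. We obtain
$$u\ge0,\qquad\mathbb E\|Qf/\sqrt d-u\|^2\to0,\qquad\mathbb E\|u\|_1\le\|\mathbb Ez\|\le\sqrt t.\tag{B.1}$$

**Separation bounds the coordinates.** On a subset $\mathcal Y'\subset\mathcal Y$ of probability $1-o(1)$, we have uniformly $\|Qf/\sqrt d-u\|\to0$ and $\|u\|_2\to1$.

Fix $\varepsilon>0$ and let $V_i=\{x\in\mathcal Y':u_i(x)>\sqrt\theta+\varepsilon\}$. If $x,y\in V_i$, nonnegativity gives $u(x)^\top u(y)>(\sqrt\theta+\varepsilon)^2$. For large $d$ this implies $\|f(x)-f(y)\|^2<2(1-\theta)d$. Shrink the $V_i$ to be disjoint while keeping their union. Then
$$p\Big(\bigcup_iV_i\Big)^2\le d\sum_ip(V_i)^2\le\operatorname{cr}_\theta(f)\to0 .$$
Thus $\|u\|_\infty\le\sqrt\theta+o(1)$ in probability.

**The extremal profile.** Decreasing nonnegative sequences with $\|v\|_1\le L$ satisfy $v_j\le L/j$. They form a compact subset of $\ell_2$, on which $\|\cdot\|_1$ is lower semicontinuous. Consequently $\|v\|_1$ attains its minimum over decreasing $v\ge0$ with $\|v\|_2=1$ and $\|v\|_\infty\le\sqrt\theta$.

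If two coordinates lie in $(0,\sqrt\theta)$, moving squared mass from the smaller to the larger strictly decreases $\|v\|_1$. The unique minimizer is therefore $\zeta_\theta$.

The same compactness gives an approximate statement. For nonnegative vectors with $\|v\|_2\to1$ and $\limsup\|v\|_\infty\le\sqrt\theta$, we have $\liminf\|v\|_1\ge\sqrt{T(\theta)}$. If $\|v\|_1\to\sqrt{T(\theta)}$, their decreasing rearrangements converge to $\zeta_\theta$ in $\ell_2$.

It follows that $\|u\|_1\ge\sqrt{T(\theta)}-o(1)$ in probability, and (B.1) proves part 1. If $t\to T(\theta)$, then (B.1) forces $\|u\|_1\to\sqrt{T(\theta)}$ in probability. This proves part 2.

**Constructions.** Put $n=d+1$ and $T=T(\theta)$. Let $\xi$ be uniform on a family of permutations of $\zeta_\theta$ in $\mathbb R^n$. Suppose that $\mathbb E\xi_i$, $\mathbb E\xi_i^2$ and $\mathbb E\xi_i\xi_j$ do not depend on $i\ne j$. Then $\xi-\mathbb E\xi$ lies in $\mathbf 1^\perp$, has squared norm $1-T/n$, and has scalar covariance on that space. So
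$$f=\sqrt{\frac d{1-T/n}}\,(\xi-\mathbb E\xi)$$
is whitened, and
$$\|f(\xi)-f(\xi')\|^2=\frac{2d}{1-T/n}(1-\xi^\top\xi').$$
Since $\xi^\top\xi'\ge0$, the excess is at most $dT/(n-T)=T+O_\theta(1/d)$. If two supports share at most one coordinate, then $\xi^\top\xi'\le\theta$ and the squared distance is at least $2(1-\theta)d$.

For general $\theta$, take all permutations. Two independent supports share two coordinates with probability $O_\theta(d^{-2})$, as required.

For $\theta\ge1/2$ and odd $n$, take the vectors
$$\sqrt\theta\,e_i+\sqrt{1-\theta}\,e_{i+j},\qquad i\in\mathbb Z_n,\quad1\le j\le(n-1)/2 .$$
For $\theta=1/k$, take the normalized indicators of a family of $k$-sets covering each pair exactly once. Such families exist for all large $n\equiv1\pmod{k(k-1)}$ [17]. In both cases the moment conditions hold, there are $\Theta_\theta(d^2)$ classes, and distinct supports share at most one coordinate. This proves part 3. □

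### B.2 Proof of Theorem 3.2 and Corollary 3.4

Take $A=G+t$. This nonnegative kernel has row integrals $t$ and an eigenvalue $1$, so $t\ge1$. Whitening gives $D=G+t^2$. Hence $\kappa=t^4-t^2$ and $\delta=t^4$. Lemma B.1 proves the theorem when $t^4\le d$. When $t^4>d$, keep its $Q$ and take $z=0$.

For the corollary, expanding (2.1) gives $\mathcal L(f;\tau)=\|K-\tau-G\|^2+\text{const}$. The kernel $K-\tau$ has eigenvalue $1-\tau<\lambda$ on constants. Its unique best positive semidefinite approximation of rank at most $d$ is therefore $K-1$. So $\hat f/\sqrt\lambda$ is whitened, with Gram kernel $(K-1)/\lambda\ge-1/\lambda$. □

### B.3 Proof of Proposition 3.3

In this proof, vector norms use counting measure. Let $n=q^2+q+1$, and let $N$ be the point–line incidence matrix of a projective plane of order $q$. With $J$ the all-ones matrix, $NN^\top=N^\top N=qI+J$. Put
$$\Pi=I-\frac Jn,\qquad W=\frac1{\sqrt q}\Big(N-\frac{q+1}nJ\Big),\qquad\varepsilon=\frac{t^2}{9q}\le\frac12 .$$
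Then $WW^\top=W^\top W=\Pi$.

Let $\mathcal X$ consist of the $2n$ points and lines, uniformly weighted. Take the coordinates of $f$ to be $\sqrt{2n}$ times an orthonormal basis of
$$H=\{(\sqrt{1-\varepsilon}\,g,\ \sqrt\varepsilon\,W^\top g):g\perp\mathbf 1\}.$$
This map is whitened, and
$$G=2n\begin{pmatrix}(1-\varepsilon)\Pi&\sqrt{\varepsilon(1-\varepsilon)}\,W\\\sqrt{\varepsilon(1-\varepsilon)}\,W^\top&\varepsilon\Pi\end{pmatrix}.$$
All entries are at least $-\max(2,3\sqrt{\varepsilon q})=-t$.

Given $Q$ and $z$, put $\phi_i=(Qf)_i/\sqrt{2n}$ and $v_i=z_i/\sqrt{2n}$. Each $\phi_i$ is a unit vector of $H$, and the error equals $\sum_i\|\phi_i-v_i\|_2^2$. At least $d/2$ indices satisfy $\|v_i\|_1^2\le4nt/d\le5t$. We claim that each of them contributes at least $\varepsilon/100$. The total is then at least $d\varepsilon/200\ge t^2\sqrt d/1800$.

Suppose the claim fails for $i$. Write $\phi_i=(\sqrt{1-\varepsilon}\,g,\sqrt\varepsilon\,h)$ and $v_i=(\sqrt{1-\varepsilon}\,g_0,\sqrt\varepsilon\,h_0)$. Here $g$ and $h=W^\top g$ are unit vectors, and
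$$\|g-g_0\|_2,\ \|h-h_0\|_2\le0.1,\qquad\|g_0\|_1^2\le10t,\qquad\|h_0\|_1^2\le45q/t .$$
Let $L$ be the set of lines on which $h_0>1/(100\|h_0\|_1)$. Then $|L|\le4500q/t$ and $\|\mathbf 1_{L^c}h_0\|_2\le0.1$. Hence $\|\mathbf 1_Lh\|_2\ge0.8$, and so $\|\mathbf 1_LW^\top g_0\|_2\ge0.7$.

On the other hand, two distinct points lie on only one line, so
$$\|\mathbf 1_LN^\top g_0\|_2^2\le|L|\,\|g_0\|_2^2+\|g_0\|_1^2 .$$
Also $\|\frac{q+1}nJg_0\|_2^2\le2\|g_0\|_1^2$. Thus $\|\mathbf 1_LW^\top g_0\|_2^2\lesssim1/t+t/q\lesssim1/t$. This is a contradiction when $t_0$ is large. □

### B.4 Proof of Lemma B.1

We may assume that $A$ is strictly positive. The general case follows by applying the result to $A+s$ and passing to a convergent subsequence of $(Q,z)$ as $s\downarrow0$. The definition of $\kappa$ gives
$$\|D-A\|^2\le\kappa,\qquad\big|\operatorname{tr}A^j-\|A\|^2\big|\le\kappa\quad(j=3,4).\tag{B.2}$$

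**Nearly orthogonal components.** Take $A=\sum_i\Theta_i$ from Lemma B.2 below, with top eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Add zero kernels if there are fewer than $d$ terms. Choose corresponding unit eigenfunctions $g_i\ge0$, and set $B=\sum_i\sigma_i^2\,g_i\otimes g_i$.

In the semidefinite order, $0\preceq B\preceq\sum_i\Theta_i^2$. The kernel of the last operator lies entrywise between $0$ and $D$. Therefore
$$\|B\|^2\le\|D\|^2\le\|A\|^2+\kappa .$$
Since $A\ge\Theta_i$ entrywise, we also have $\langle A,B\rangle\ge\sum_i\sigma_i^3$.

Let $\Gamma$ be the Gram matrix of the functions $\sigma_ig_i$. It has the same nonzero eigenvalues as $B$. Lemma B.2 now gives
$$\|A-B\|^2\lesssim\kappa,\qquad\sum_{i\ne j}\Gamma_{ij}^2=\|B\|^2-\sum_i\sigma_i^4\lesssim\kappa.\tag{B.3}$$

**The rotation.** Define $F:\mathbb R^d\to L^2(p)$ by $Fv=v^\top f$. Let $F_0$ be an isometry from its polar decomposition, and put $P=F_0F_0^*$. Then $\|F-F_0\|^2\le\mathcal R_1(f)=\|G-P\|^2$, so $\|B-P\|^2\lesssim\delta$.

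The sorted spectra of two symmetric matrices differ in $\ell_2$ by at most their Frobenius distance [18]. Apply this to $B,P$ and to $\Gamma$ and its diagonal. We get
$$\sum_{i\le d}(1-\sigma_i^2)^2+\sum_{i>d}\sigma_i^4\lesssim\delta.\tag{B.4}$$
Let $Z$ have columns $\sigma_ig_i$ for $i\le d$. Then $\|B-ZZ^*\|^2=\sum_{i,j>d}\Gamma_{ij}^2\lesssim\delta$.

For matrices $Z,F_0$ with $d$ columns and $F_0^*F_0=I$, [15, Lemma 5.4] states that
$$\min_{Q\text{ orthogonal}}\|Z-F_0Q^\top\|^2\le\frac{\|ZZ^*-F_0F_0^*\|^2}{2(\sqrt2-1)} .$$
Thus some $Q$ satisfies $\sum_{i\le d}\|(Qf)_i-\sigma_ig_i\|^2\lesssim\delta$. This proves the bound on $(Qf)_-$.

**Sparsification.** Put $u_i=\sqrt{\sigma_i}\,g_i$ and $\rho_i=\|\Theta_i-u_i\otimes u_i\|$. Then $\sum_i\rho_i^2=\|A\|^2-\sum_i\sigma_i^2\lesssim\kappa$. We construct $z_i\ge0$ with
$$\|u_i-z_i\|^2\le\rho_i,\qquad(\mathbb Ez_i)^2\le\iint\Theta_i .\tag{B.5}$$
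Take $z_i=u_i$ if $\rho_i=0$, and $z_i=0$ if $\rho_i\ge\sigma_i$. Otherwise choose $s>0$ with $\|\min(u_i,s)\|^2=\rho_i$. Put $z_i=(u_i-s)_+$ and $h=\min(u_i/s,1)$. As $0\le h\le1$,
$$\iint\Theta_i\ge\langle h,\Theta_ih\rangle\ge\langle h,u_i\rangle^2-\rho_i\|h\|^2=\big(\mathbb Ez_i+s\|h\|^2\big)^2-s^2\|h\|^4\ge(\mathbb Ez_i)^2 .$$
This proves (B.5). Summing over $i\le d$ gives $\|\mathbb Ez\|^2\le\iint A$ and $\sum_i\|u_i-z_i\|^2\lesssim\sqrt{d\kappa}$. Finally, $\|u_i-\sigma_ig_i\|^2\le(1-\sigma_i^2)^2$, whose sum is controlled by (B.4). □

**Lemma B.2.** *Let $A$ be symmetric and strictly positive. There is a partition of $\mathcal X^2$ into symmetric sets $C_i$ such that the top eigenvalues $\sigma_i$ of the kernels $\Theta_i=A\mathbf 1_{C_i}$ satisfy*
$$\Big|\sum_i\sigma_i^j-\|A\|^2\Big|\lesssim\kappa\qquad(j=2,3,4).$$

*Proof.* To each pair $(x,z)\in\mathcal X^2$ associate the nonnegative unit function
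$$\psi_{xz}(y)=\sqrt{A_{xy}A_{yz}/D_{xz}}=\psi_{zx}(y).$$
Let $\mu_3$ and $\mu_4$ be the measures with densities $A_{xy}A_{yz}A_{zx}$ and $A_{xy}A_{yz}A_{zw}A_{wx}$. Every three-point marginal of $\mu_4$ differs from $\mu_3$ in $L^1$ by $\iint D_{xy}|D_{xy}-A_{xy}|\le\kappa$.

*Step 1: the sides of a triangle have similar functions.* Fix $x$ and define
$$d\pi(y)=A_{xy}D_{xy}\,dp(y),\qquad U(y,z)=\frac{A_{yz}}{D_{xy}D_{xz}} .$$
Then $U$ is a symmetric Markov kernel with respect to $\pi$, and its square with respect to $\pi$ satisfies
$$D_{xy}D_{xw}(U^2-U)(y,w)=\int A_{yz}A_{zw}\frac{A_{xz}-D_{xz}}{D_{xz}}\,dp(z)+D_{yw}-A_{yw}.$$
Take absolute values, multiply by $A_{xy}A_{xw}$, and integrate over $x,y,w$. The integral term and the difference $D_{yw}-A_{yw}$ each contribute at most $\kappa$. So the average over $x$ of $\iint|U^2-U|\,d\pi\,d\pi$ is at most $2\kappa$. Lemma B.3 below yields
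$$\int\|\psi_{xz}-\psi_{xw}\|^2\,d\mu_3(x,z,w)\lesssim\kappa.\tag{B.6}$$

*Step 2: coloring the pairs.* For $e=(x,z)$ and $e'=(y,w)$, put
$$\Psi_e(e')=\psi_e(y)\psi_e(w),\qquad S(e,e')=D_e\Psi_e(e').$$
The function $S$ is the square root of the density of $\mu_4$, so it is symmetric in $e,e'$. Define
$$\eta(e)=\int\Psi_e(e')^2\,\|\psi_e-\psi_{e'}\|^2\,de'\le2 .$$
Passing from $\psi_{xz}$ to $\psi_{yw}$ through $\psi_{xy}$, and using (B.6) and the marginal estimate, gives
$$\int(D_e)^2\eta(e)\,de=\int\|\psi_{xz}-\psi_{yw}\|^2\,d\mu_4\lesssim\kappa.\tag{B.7}$$

For any two pairs $e,e'$, let $m=\min(\Psi_e,\Psi_{e'})$. Cauchy–Schwarz gives $\langle\psi_e,\psi_{e'}\rangle^4=\langle\Psi_e,\Psi_{e'}\rangle^2\le2\|m\|^2$. The triangle inequality gives $\|m\|^2\|\psi_e-\psi_{e'}\|^2\le2\eta(e)+2\eta(e')$. Hence
$$\langle\psi_e,\psi_{e'}\rangle^4\,\|\psi_e-\psi_{e'}\|^2\le4\eta(e)+4\eta(e').\tag{B.8}$$

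Repeatedly choose an uncolored pair $e_i$ of least $\eta$, and put $\phi_i=\psi_{e_i}$. Let $C_i$ consist of all uncolored $e$ with $\langle\psi_e,\phi_i\rangle\ge1/2$. These sets are symmetric. By (B.8) and the construction,
$$\|\psi_e-\phi_i\|^2\le128\eta(e)\quad(e\in C_i),\qquad\|\phi_i-\phi_j\|>1\quad(i\ne j).$$
Pairs of different colors therefore satisfy $1\lesssim\eta(e)+\eta(e')+\|\psi_e-\psi_{e'}\|^2$.

By (B.7), the quadrilaterals whose diagonals have different colors have $\mu_4$-measure $O(\kappa)$. Each side of a triangle has marginal density $A_eD_e\le(D_e)^2+D_e|D_e-A_e|$ under $\mu_3$. So (B.6) and (B.7) also show that non-monochromatic triangles have $\mu_3$-measure $O(\kappa)$.

*Step 3: each color is nearly of rank one.* Put $S_i=S\mathbf 1_{C_i\times C_i}$, $D^{(i)}=D\mathbf 1_{C_i}$ and $\Phi_i=\phi_i\otimes\phi_i$. Since $\|\Psi_e-\Phi_i\|\le2\|\psi_e-\phi_i\|$, Step 2 gives
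$$\sum_i\|S_i-D^{(i)}\otimes\Phi_i\|^2\lesssim\kappa .$$
Because $S_i$ is symmetric,
$$2\operatorname{dist}(D^{(i)},\mathbb R\Phi_i)^2=\|D^{(i)}\otimes\Phi_i-\Phi_i\otimes D^{(i)}\|^2\le4\|S_i-D^{(i)}\otimes\Phi_i\|^2 .$$
With (B.2), this gives $\sum_i\operatorname{dist}(\Theta_i,\mathbb R\Phi_i)^2\lesssim\kappa$. By Perron–Frobenius, $\sigma_i$ is the largest singular value of $\Theta_i$. The Eckart–Young theorem then implies
$$\sum_i\big(\|\Theta_i\|^2-\sigma_i^2\big)\lesssim\kappa.\tag{B.9}$$

*Step 4: the eigenvalues.* Let $\lambda$ range over all eigenvalues of all the $\Theta_i$. Their third and fourth power sums are the measures of monochromatic triangles and four-cycles. By Step 2 and (B.2),
$$\sum\lambda^2=\|A\|^2,\qquad\sum\lambda^3=\|A\|^2+O(\kappa),\qquad\sum\lambda^4\le\|A\|^2+\kappa .$$
Thus $0\le\sum\lambda^2(1-\lambda)^2\lesssim\kappa$, and in turn $\sum\lambda^4=\|A\|^2+O(\kappa)$.

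Now use $\lambda^4\le2\lambda^2+2\lambda^2(1-\lambda)^2$ and $|\lambda|^3\le\lambda^2+\lambda^4$. By (B.9), the eigenvalues other than the $\sigma_i$ contribute $O(\kappa)$ to each of the three power sums. □

**Lemma B.3.** *Let $\pi$ be a finite measure of full support on a finite set. Let $U>0$ be symmetric with $\int U(y,z)\,d\pi(z)=1$. Taking all integrals and operator products with respect to $\pi$, put $\epsilon=\iint|U^2-U|$. Then*
$$\iiint U(z,w)\Big(\sqrt{U(y,z)}-\sqrt{U(y,w)}\Big)^2\lesssim\epsilon .$$

*Proof.* Write $a=U(y,z)$, $b=U(z,w)$ and $c=U(y,w)$. The *mass* of a set of ordered pairs is the integral of $U$ over it.

*Two basic estimates.* For any positive function $m$,
$$\iiint b(a-c)\mathbf 1[c\le m_y<a]=\iint(U-U^2)(y,z)\,\mathbf 1[a>m_y]\le\epsilon.\tag{B.10}$$
Indeed, the middle expression equals $\iiint b(a-c)\mathbf 1[a>m_y]$, and the part with $c>m_y$ cancels when $z$ and $w$ are exchanged.

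Let $q_y>0$ be the least $q$ such that $\int a\mathbf 1[a\le q]\,d\pi(z)\ge1/4$. Then $\int a\mathbf 1[a<q_y]\,d\pi(z)\le1/4$. We claim that
$$\operatorname{mass}\{(y,z):a\ge2m_y,\ 8q_z\le m_y\}\le16\epsilon.\tag{B.11}$$
For such a pair, Markov's inequality gives
$$\int b\mathbf 1[b\le q_z,\ c>m_y]\,d\pi(w)\le q_z/m_y\le1/8 .$$
Hence $\int b\mathbf 1[c\le m_y]\,d\pi(w)\ge1/8$. On the latter event $a-c\ge a/2$, so (B.10) proves (B.11).

Call $(y,z)$ *low* if $a<q_y/4$, *high* if $a>1024q_y$, and *regular* otherwise. Let $\ell$ be the mass of the low pairs.

*Regular pairs.* Apply (B.10) with $m_y=sq_y$ and integrate over $0<s<1024$. Since $q_y\le4a$ on regular pairs,
$$\iiint\frac{b(a-c)_+^2}{a}\,\mathbf 1[(y,z)\text{ regular}]\le4096\epsilon.\tag{B.12}$$

*High pairs.* Consider a high pair $(y,z)$ whose reverse is not low. If $q_z\le64q_y$, it lies in the set (B.11) with $m=512q$. Otherwise its reverse lies in that set with $m=q/8$. These pairs therefore have mass at most $32\epsilon$. All nonregular pairs together have mass at most $2\ell+32\epsilon$.

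*Low pairs.* Let $\mathcal B$ consist of the low pairs and the high pairs whose reverse is not low. Its mass is at most $\ell+32\epsilon$. Put
$$\mathcal Z=\Big\{z:\int a\mathbf 1_{\mathcal B}(y,z)\,d\pi(y)\ge\tfrac12\Big\}.$$
The low pairs $(z,w)$ with $z\in\mathcal Z$ have mass at most $\pi(\mathcal Z)/4\le\ell/2+16\epsilon$.

If $z\notin\mathcal Z$, the points $y$ with $a\ge q_z$ and $(y,z)\notin\mathcal B$ carry at least $1/4$ of the measure $a\,d\pi(y)$. For all these points, $(y,z)$ is regular. The remaining low pairs thus have mass at most
$$4\iiint ab\,\mathbf 1\big[(y,z)\text{ regular},\ a\ge q_z>4b\big].$$
Where $c\le a/2$, we have $ab\le4b(a-c)^2/a$, and (B.12) applies. Where $c>a/2$, we have $ab\le c(a-b)$, and (B.10) applies with $y,z$ exchanged and $m=q/2$. Therefore $\ell\le\ell/2+O(\epsilon)$, so $\ell\lesssim\epsilon$.

Finally, symmetry in $z,w$ gives
$$\iiint b(\sqrt a-\sqrt c)^2\le2\iiint\frac{b(a-c)_+^2}{a}.$$
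Regular pairs contribute $O(\epsilon)$ by (B.12). On the other pairs the integrand is at most $ab$, whose integral is their mass, which is also $O(\epsilon)$. □
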